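# In Cox models with a categorical exposure, ratios of log hazard ratios have root-$n$ doubly robust estimators but their scale does not

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gabriel et al. (2024) showed that a propensity weighted, covariate adjusted Cox model is not doubly robust away from the null, and conjectured that the conditional hazard ratio has no doubly robust estimator. We determine which continuously differentiable functions of the exposure coefficients have such an estimator at the root-$n$ rate. The exposure and any effect modifier are categorical, the coefficient vector $\beta$ is nonzero, the baseline hazard is smooth and unknown, and the covariate effect is bounded but otherwise arbitrary. Under regularity conditions on the working model fits, a root-$n$ doubly robust estimator exists if and only if the function is locally unchanged by rescaling $\beta$. Thus the conjecture holds at this rate for a single hazard ratio, whereas ratios of log hazard ratios across arms or subgroups can be estimated. Such a ratio is determined by the rotation number of a circle map built from marginal survival curves. We construct uniformly asymptotically normal estimators and derive a local minimax bound. The bound is attained when all working models are correct, except possibly on countably many directions of $\beta$. The rotation number also gives root-$n$ estimates of coefficient ratios in smooth transformation models with an unknown error distribution and only discrete regressors.

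## 1 Introduction

A doubly robust (DR) estimator remains valid when either an outcome model or the models for exposure and censoring are correct. For survival data, such estimators are available for marginal survival curves (Bai et al., 2013), conditional hazard differences (Dukes et al., 2019) and marginal hazard ratios (Luo et al., 2025). Applied studies often report the conditional hazard ratio from a Cox model, which is missing from this list.

Gabriel et al. (2024) examined the practice of adding propensity weights to that model. They proved robustness under the null for a class of censoring mechanisms and demonstrated its failure elsewhere. By analogy with the odds ratio (Tchetgen Tchetgen et al., 2010), they conjectured that no other estimator would succeed.

Their analysis has one exposure coefficient. Studies with several doses, an active comparator, a factorial exposure or an exposure by subgroup interaction have a vector $\beta\in\mathbb R^p$. Our main point is that root-$n$ double robustness fails in exactly one of these $p$ dimensions. For categorical exposures and modifiers, $\beta\ne0$, and the regularity conditions of Section 2, the length of $\beta$ has no root-$n$ DR estimator and its direction has one. The direction answers familiar questions: what fraction of a comparator's effect a new treatment retains (Rothmann et al., 2003), whether a dose response is log-linear, and whether an interaction is present.

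Section 2 gives definitions and reviews related work. Section 3 states the characterization and explains its two halves. Section 4 gives estimators, standard errors and efficiency results. Sections 5 and 6 summarize and discuss the findings. All proofs are in the supporting information at the end.

## 2 Notation and preliminaries

We observe $n$ independent subjects over the time interval $[0,1]$. The exposure $X$ takes finitely many values. The baseline covariate vector $Z$ has a fixed law without atoms, and $V=V(Z)$ is a modifier with finitely many levels, possibly only one. Let $T=T(X)$ be the event time and $C$ the censoring time. Put $\widetilde T=\min(T,C)$ and $\Delta=1\{T\le\min(C,1)\}$.

We write $g(x|z)$ for the propensity score, and $S(t|x,z)$ and $G(t|x,z)$ for the conditional survival functions of $T$ and $C$. The event martingale is $M$, and $\mathbb P_n$ denotes a sample average.

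### 2.1 Terms and concepts

**Model.** For a known design function $D(x,v)\in\mathbb R^p$, the hazard is
$$\lambda(t|X,Z)=\lambda_0(t)\exp\{\beta^\top D(X,V)+m(Z)\}.\tag{1}$$
The contrasts $D(x_1,v)-D(x_0,v)$ are assumed to span $\mathbb R^p$. Put $\Lambda_0(t)=\int_0^t\lambda_0$ and $s=\log\Lambda_0$, normalized by $s(1)=0$.

Fix $B>1$ and a compact set $\mathcal B\subset\mathbb R^p\setminus\{0\}$. The model $\mathcal M$ consists of the laws satisfying (1) and the following conditions.

- **(A1)** $T(x)\perp X\mid Z$ and $T\perp C\mid X,Z$. The propensities and the probabilities of the levels of $V$ are at least $1/B$. Censoring has a conditional hazard bounded by $B$.
- **(A2)** $\beta\in\mathcal B$, and $m$ is measurable with $|m|\le B$.
- **(A3)** On $y\le0$, the function $\sigma(y)=\frac{d}{dy}s(e^y)$ takes values in $[1/B,B]$ and is $B$-Lipschitz.

Condition (A3) allows Weibull and Gompertz baselines. No smoothness is imposed on $m$.

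**Correctly specified.** The analyst uses three working models:

- a propensity score $g(x|z;\alpha)$, bounded away from zero;
- a censoring hazard $\lambda_C(t|x,z;\alpha)$;
- a Cox cumulative hazard $\Lambda(t)r(x,z;\alpha)$.

The parameter $\alpha$ lies in a compact convex Euclidean set, and each model uses its own components. The functions $g,\lambda_C,r$ and their first two derivatives in $\alpha$ are bounded. The function $\Lambda$ is right-continuous, nondecreasing, zero at zero and bounded by a fixed constant. The first two models are assumed to contain a pair satisfying (A1).

The union model $\mathcal U\subset\mathcal M$ contains the laws for which either the working Cox model is correct or both of the other working models are correct. This is the pattern of robustness of the survival curve estimator recommended by Gabriel et al. (2024).

**Doubly robust.** An estimator of $\theta(\beta)$ is *root-$n$ DR* if its error, multiplied by $\sqrt n$, is bounded in probability under each law in $\mathcal U$.

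Our positive results are stronger than this. Throughout, $O_P$ and $o_P$ are uniform over $\mathcal U$. Call an estimator $\widehat f$ of a vector or function $f$ *root-$n$ linear* if
$$\|\widehat f-f\|_\infty=O_P(n^{-1/2}),\qquad \|\widehat f-f-\mathbb P_n\iota\|_\infty=o_P(n^{-1/2}),$$
for a centered, uniformly bounded influence function $\iota$, which may depend on the law. We assume:

- **(W)** The working model fits $(\widehat\alpha,\widehat\Lambda)$ are root-$n$ linear about some limits. The limit of each correctly specified model is the truth.

This is the usual behavior of likelihood and partial likelihood fits with nonsingular designs, including under misspecification (see Lin and Wei, 1989).

**Comparisons.** A *comparison* $j$ consists of two exposure levels $x_1,x_0$, a modifier level $v$, and a weight
$$w(Z)=1(V=v)\{1+1(Z\in\mathcal R)\},$$
where $\mathcal R$ is a rectangle with rational corners, possibly empty. Nonempty rectangles are needed only for efficiency. For $a=0,1$, define
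$$d_j=D(x_1,v)-D(x_0,v),\qquad b_j=\beta^\top d_j,\qquad \eta_{ja}=\beta^\top D(x_a,v).$$
Thus $b_j$ is a conditional log hazard ratio. The weighted marginal survival curves satisfy
$$S_{ja}(t):=E\{w(Z)S(t|x_a,Z)\}=H_j\{s(t)+\eta_{ja}\},\tag{2}$$
where $H_j(u)=E[w(Z)\exp\{-e^{u+m(Z)}\}]$. On the unknown time scale $s$, the two curves are translates of each other by $b_j$, whatever $m$ may be.

**Estimands.** We study continuously differentiable real functions $\theta(\beta)$, with gradient $\dot\theta$. We call $\theta$ *scale invariant* on an open set if $\beta^\top\dot\theta(\beta)=0$ there. Examples are $b_1/b_2$ and $c^\top\beta/\|\beta\|$.

We call $\beta$ *nonlattice* if two of the $b_j$ have an irrational ratio. The remaining vectors lie on countably many lines through the origin.

### 2.2 Earlier work on Cox, frailty and transformation models

Root-$n$ inference for all of $\beta$ is available when $m$ can be estimated well enough, using smoothness (Huang, 1999; Zhong et al., 2022) or a correct sparse model (Fan et al., 2026). Zhao et al. (2026) treat several exposure levels by weighting, but target marginal hazard ratios. Solomon (1984) and Struthers and Kalbfleisch (1986) found that certain misspecifications of a Cox model preserve coefficient ratios to first order.

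Equation (2) is a mixed proportional hazards model. Its identification is due to Elbers and Ridder (1982); see also Ridder (1990) and Abbring and Ridder (2015). Hahn (1994) showed that its information matrix is singular for a Weibull baseline, and Ridder and Woutersen (2003) gave conditions on a parametric baseline that remove the singularity. Our lower bound combines this phenomenon with the argument of Robins and Ritov (1997) that an unrestricted function of an observed covariate can act as a latent variable.

The standard root-$n$ estimators for transformation models with an unknown error law require a continuous regressor (Han, 1987; Sherman, 1993; Horowitz, 1996). Identification by composing maps between finitely many curves goes back to Levine (1970), and D'Haultfœuille and Février (2015) use related group arguments for discrete instruments. We do not claim that idea as new. We know of no earlier root-$n$ or efficiency theory for coefficient ratios in this setting with purely discrete regressors.

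## 3 Which functions of the coefficients are doubly robust

**Theorem 1.** *Let $\theta$ be continuously differentiable on an open set $\mathcal O\subset\mathbb R^p\setminus\{0\}$. Assume (A1)–(A3) and (W) for each compact $\mathcal B\subset\mathcal O$. The following are equivalent.*

1. *$\theta$ is scale invariant on $\mathcal O$.*
2. *For every such $\mathcal B$, $\theta(\beta)$ has an estimator that is root-$n$ linear on $\mathcal U$.*
3. *For every such $\mathcal B$, $\theta(\beta)$ has a root-$n$ DR estimator.*

*Statement 3 implies statement 1 even when the propensity score and the censoring law are known.*

When $p=1$, only locally constant functions are scale invariant. This proves the conjecture of Gabriel et al. (2024) at the root-$n$ rate. The obstruction concerns the rate, since Lemma 2 below gives a consistent estimator of all of $\beta$. When $p\ge2$, every ratio of log hazard ratios with a nonzero denominator is covered. This includes a binary exposure with different effects in two subgroups.

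### 3.1 Why ratios can be estimated

Take two comparisons with $b_1,b_2>0$, exchanging their arms if necessary. By (2), moving horizontally from the curve $S_{11}$ to $S_{10}$ adds $b_1$ to $s(t)$. Moving from $S_{20}$ to $S_{21}$ subtracts $b_2$. We cannot measure these steps, because $s$ is unknown, but we can count how many of one kind balance the other.

Given estimated curves, put $\widehat S^{-1}(y)=\inf\{t:\widehat S(t)\le y\}$, with $\inf\emptyset=1$. Choose a time $t^*$, start at $t_0=t^*$, and iterate
$$t_{i+1}=\begin{cases}\widehat S_{10}^{-1}\{\widehat S_{11}(t_i)\},&t_i\le t^*,\\[2pt] \widehat S_{21}^{-1}\{\widehat S_{20}(t_i)\},&t_i>t^*.\end{cases}$$
Let $\widehat\rho$ be the fraction of the first $N$ steps that are of the second kind. With the true curves, the iteration rotates a circle of circumference $b_1+b_2$ through $b_1$. Its rotation number is $\rho=b_1/(b_1+b_2)$.

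This construction does not need proportional hazards. Equation (2) holds whenever
$$S(t|x,z)=H\{s(t)+\beta^\top D(x,v),z\},\tag{3}$$
where $s$ is continuous and strictly increasing and $H(\cdot,z)$ is any survival function. Model (3) includes proportional odds, accelerated failure time and frailty models.

**Theorem 2.** *Assume (3) and $b_1,b_2>0$, and put $u=s(t)-s(t^*)$. Suppose that, for some $0<\epsilon_0\le\min(b_1,b_2)/2$, the range $-b_2-\epsilon_0\le u\le b_1+\epsilon_0$ lies within follow-up. Suppose that on this range the four curves are continuously differentiable in $u$, with derivatives at most $-c<0$. Let $\delta$ be the largest uniform error of their estimates on $[0,1]$.*

*(i) If $2\delta<c\epsilon_0$, then*
$$|\widehat\rho-\rho|\le\frac{2\delta}{c(b_1+b_2)}+\frac1N .$$

*(ii) Suppose that $b_1/b_2$ is irrational, $N/\sqrt n\to\infty$, and the processes $\sqrt n(\widehat S_{ja}-S_{ja})$ converge jointly in law, in the uniform norm, to continuous centered Gaussian processes. Then $\sqrt n(\widehat\rho-\rho)$ has a centered normal limit.*

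For example, consider a linear transformation model with an unknown transformation, an unknown error law and three exposure groups. Under the stated conditions, the three empirical distribution functions give a root-$n$ estimate of the coefficient ratio, without smoothing. Part (ii) is a statistical form of the classical differentiability of the rotation number at an irrational rotation (see Herman, 1979).

### 3.2 Why the scale cannot

Put $D=D(X,V)$ and $U=s(T)+\beta^\top D$. Define a matrix $I$ by
$$c^\top Ic=\inf_{a,\omega}E\big[\Delta\{c^\top D-a(T)-\omega(U,Z)\}^2\big],\tag{4}$$
where the infimum is over square integrable functions. The usual information for (1) allows only $\omega(Z)$. The larger class arises because a rapidly varying $m$ can imitate a frailty. Since $\beta^\top D=U-s(T)$, we have $I\beta=0$. Let
$$\mathcal V=\sup_c\{2c^\top\dot\theta(\beta)-c^\top Ic\}.$$

Let $\mathcal N_\delta(P_0)$ contain the laws with the same $g$ and $G$ as $P_0$ and with $(\beta,m,\sigma)$ within $\delta$ of their values under $P_0$. We use the supremum norm for $m$, and the supremum norm plus the Lipschitz constant for $\sigma$. Call $P_0$ *interior* if some such neighborhood lies in $\mathcal M$.

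Below, a loss $\ell$ is a bounded, nonnegative, Lipschitz and nondecreasing function of the absolute error, and $\mathsf N$ is standard normal.

**Theorem 3.** *At every law in $\mathcal M$, the kernel of $I$ is the line spanned by $\beta$. Hence $\mathcal V<\infty$ if and only if $\beta^\top\dot\theta(\beta)=0$. For every interior $P_0$, small $\delta>0$, loss $\ell$ and estimator sequence $\widehat\theta$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal N_\delta(P_0)}E_P\,\ell\big[\sqrt n\{\widehat\theta-\theta(\beta)\}\big]\ge E\,\ell\{\mathcal V(P_0)^{1/2}\mathsf N\}.$$
*The right side is read as $\sup\ell$ when $\mathcal V(P_0)=\infty$.*

## 4 Doubly robust estimators and inference

Theorem 2 gives normality only at irrational ratios, while hypotheses of interest usually specify rational ones. We now construct estimators that are asymptotically linear throughout $\mathcal U$.

### 4.1 A one-step estimator

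We start from the DR survival curves of Bai et al. (2013). Let a superscript $\circ$ denote a working model quantity evaluated at $(x,Z)$, and put
$$\varphi_{x,t}=S^\circ(t)+\frac{1(X=x)}{g^\circ}\left\{\frac{1(\widetilde T>t)}{G^\circ(t)}+S^\circ(t)\int_0^t\frac{dM_C^\circ}{S^\circ G^\circ}-S^\circ(t)\right\}.$$
Here $M_C^\circ$ is the censoring counting process minus its working compensator. Set $\widehat S_{ja}(t)=\mathbb P_n(w\varphi_{x_a,t})$, using the fitted working models.

For a real number $b$, with positive and negative parts $b^+$ and $b^-$, define operators on functions on $(-\infty,0]$ by
$$A_bf(u)=\int_{u-b^+}^{u-b^-}f(y)\,dy,\qquad \nabla_bf(u)=f(u-b^+)-f(u-b^-).$$
The $A_b$ are convolution operators, and $\nabla_bf=-(A_bf)'$. Consequently
$$A_b1=b,\qquad A_c\nabla_b=A_b\nabla_c.\tag{5}$$
The second identity will cancel the error in the estimated time scale.

Enumerate all triples $(j,k,u)$ of two comparisons and a rational $u\le0$. Choose $p$ comparisons with linearly independent $d_j$. Take $K_0$ large enough that all their pairs, with $u=0$, occur among the first $K_0$ triples. Fix $K\ge K_0$ and use the first $K$ triples as follows.

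**Step 1.** Fit (2) to all the estimated curves involved, minimizing the largest uniform distance to within $1/n$. The minimum is over $\beta\in\mathcal B$, functions $s$ satisfying (A3), and
$$H_j(u)=\int\exp(-e^{u+y})\,\mu_j(dy),$$
where $\mu_j$ is a measure on $[-B,B]$ with mass in $[1/B,2]$. Denote fitted quantities by tildes.

**Step 2.** For $u\le0$, compute the residuals
$$\widehat e_j(u)=\frac{\widehat S_{j0}\{\tilde s^{-1}(u-\tilde b_j^-)\}-\widehat S_{j1}\{\tilde s^{-1}(u-\tilde b_j^+)\}}{|\widetilde H_j'(u-\tilde b_j^++\tilde\eta_{j1})|}.$$

**Step 3.** Form the $K$-vector $W$ and the $K\times p$ matrix $\Gamma(\beta)$ with rows
$$W_{jku}=A_{\tilde b_k}\widehat e_j(u)-A_{\tilde b_j}\widehat e_k(u),\qquad \Gamma_{jku}(\beta)=(b_kd_j-b_jd_k)^\top.$$
To estimate the covariance, split the sample into $L$ equal batches. Recompute $W$ from the curves of each batch, keeping the fit from Step 1 fixed. Let $\widehat\Sigma$ be the sample covariance of these vectors multiplied by the batch size.

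**Step 4.** Let $\widehat\kappa$ minimize $\kappa^\top\widehat\Sigma\kappa+\|\kappa\|^2/K$ subject to $\Gamma(\tilde\beta)^\top\kappa=\dot\theta(\tilde\beta)$. The estimator is
$$\widehat\theta_K=\theta(\tilde\beta)+\widehat\kappa^\top W .$$

**Theorem 4.** *Assume (A1)–(A3) and (W). Let $\theta$ be scale invariant on an open set containing $\mathcal B$, and let $L\to\infty$ sufficiently slowly. There are a bounded centered random vector $\xi$ and a bounded nonrandom vector $\kappa$, both depending on the law, such that uniformly over $\mathcal U$,*
$$\widehat\theta_K-\theta(\beta)=\mathbb P_n\kappa^\top\xi+o_P(n^{-1/2}),\qquad \widehat\kappa^\top\widehat\Sigma\widehat\kappa=\operatorname{var}(\kappa^\top\xi)+o_P(1).$$

Wald intervals are therefore asymptotically valid, uniformly on any part of $\mathcal U$ where this variance is bounded away from zero. The standard error includes the contribution of all the fitted working models. Taking $\theta=c^\top\beta/\|\beta\|$ gives a DR test of $c^\top\beta=0$, provided $\beta\neq0$.

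### 4.2 Efficiency

**Theorem 5.** *Under the assumptions of Theorem 4, there are sequences $K_n,L_n\to\infty$ such that $\widehat\theta_{K_n}-\theta(\beta)=O_P(n^{-1/2})$ uniformly over $\mathcal U$, and the following holds. If $P_0$ is interior, all three working models are correct at $P_0$, and its coefficient vector is nonlattice, then for every loss $\ell$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal N_\delta(P_0)}E_P\,\ell\big[\sqrt n\{\widehat\theta_{K_n}-\theta(\beta)\}\big]=E\,\ell\{\mathcal V(P_0)^{1/2}\mathsf N\}.$$

At these laws, $\mathcal V$ is thus the best variance compatible with protection against an arbitrary covariate effect. Reaching an efficiency bound through a growing list of moment conditions follows Chamberlain (1987).

To assess the cost of this protection, let $I_0$ be defined by (4) with $\omega=0$. This is the partial likelihood information of an analyst who knows $m$ exactly.

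**Proposition 1.** *Suppose that $V$ has one level, $X$ is independent of $Z$, and $G(t|x,z)$ does not depend on $x$. Let $\beta=\epsilon\beta_*$ with $\beta_*\ne0$, holding the other components of the law fixed. If $\theta$ is scale invariant with nonzero gradient along this ray, then*
$$\frac{\mathcal V}{\dot\theta^\top I_0^{-1}\dot\theta}\longrightarrow1\qquad\text{as }\epsilon\downarrow0 .$$

Table 1 collects the conclusions.

**Table 1.** Root-$n$ double robustness under (A1)–(A3) and (W).

| Estimand | Setting | Root-$n$ DR |
|---|---|---|
| One conditional hazard ratio | Any open set of $\beta$ | No |
| Difference of two log hazard ratios | Distinct contrasts | No |
| Ratio of log hazard ratios across arms or subgroups | Nonzero denominator | Yes |
| Direction $\beta/\Vert\beta\Vert$ | $\beta\ne0$ | Yes |

## 5 Summary

Three conclusions hold under the conditions of Section 2. First, a correct propensity score cannot make a single conditional hazard ratio root-$n$ estimable for all covariate effects. This applies to every estimator.

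Second, only the common scale of the exposure coefficients is lost. Every smooth scale invariant function of them can be recovered from DR marginal survival curves, with a normal limit and a consistent standard error.

Third, the matrix (4) gives the optimal variance when the working models are correct and $\beta$ is nonlattice. In the randomized setting of Proposition 1, the relative cost of robustness tends to zero as the effects become small.

## 6 Discussion

The results offer one reading of why the null is special in Gabriel et al. (2024): with one coefficient, zero is the only value that rescaling leaves unchanged. With several coefficients, every homogeneous linear hypothesis has this property. We do not claim that ratios of coefficients from a weighted Cox fit are doubly robust; the estimators above are different.

Several restrictions remain. The exposure and modifier are categorical, and subgroups must share a baseline hazard. The estimand presupposes (1), or (3) for Theorem 2. At lattice directions, Theorems 3 and 4 hold, but we have not shown that the lower bound is attained.

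The work is theoretical, and we report no simulations or data analysis. The iteration in Section 3.1 is simple to compute. By contrast, Step 1 is a nonconvex fit, and we give no explicit rates for $K_n$ and $L_n$.

## Supporting information

### S1 Proof of Theorem 2

Regard the curves as functions of $u$. Put $\epsilon=2\delta/c$ and $u_i=s(t_i)-s(t^*)$.

Suppose $u_i\in[-b_2-\epsilon,0]$. By (2), $S_{11}(u_i)=S_{10}(u_i+b_1)$. Monotonicity and the derivative bound show that $\widehat S_{10}(u)>\widehat S_{11}(u_i)$ for $u<u_i+b_1-\epsilon$, and that $\widehat S_{10}(u_i+b_1+\epsilon)\le\widehat S_{11}(u_i)$. Hence
$$u_{i+1}=u_i+b_1+\epsilon_i',\qquad|\epsilon_i'|\le\epsilon.$$
Similarly, $u_{i+1}=u_i-b_2+\epsilon_i'$ with $|\epsilon'_i|\le\epsilon$ when $u_i\in(0,b_1+\epsilon]$. By induction, all iterates stay in $[-b_2-\epsilon,b_1+\epsilon]$. Summing the steps gives
$$\widehat\rho-\rho=\frac{\sum_{i<N}\epsilon_i'-u_N}{N(b_1+b_2)}.\tag{6}$$
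Since $|u_N|\le b_1+b_2$, part (i) follows.

For (ii), use an almost sure representation under which the four error processes converge uniformly to continuous limits $\mathbb G_{ja}$. Expand the curves within distance $\epsilon=O(n^{-1/2})$ of each target. Uniformly in $i$, $\sqrt n\epsilon_i'$ then equals $R_1(u_i)+o(1)$ or $R_2(u_i)+o(1)$, according to the kind of step, where
$$R_1(u)=\frac{\mathbb G_{10}(u+b_1)-\mathbb G_{11}(u)}{|S_{10}'(u+b_1)|},\qquad R_2(u)=\frac{\mathbb G_{21}(u-b_2)-\mathbb G_{20}(u)}{|S_{21}'(u-b_2)|}.$$

Modulo $b_1+b_2$, every step equals $b_1+o(1)$. Each weak limit of the empirical distribution of the iterates on the circle is therefore invariant under an irrational rotation, and so is uniform. In particular, it gives no mass to the two points where the kind of step changes. By (6),
$$\sqrt n(\widehat\rho-\rho)\longrightarrow\frac1{(b_1+b_2)^2}\left(\int_{-b_2}^0R_1+\int_0^{b_1}R_2\right),$$
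which is centered Gaussian. ∎

### S2 The survival curves and the preliminary fit

Put $\pi_x(t,z)=g(x|z)S(t|x,z)G(t|x,z)$. This is bounded away from zero on $\mathcal M$.

**Lemma 1.** *Under (W), $\widehat S_{ja}$ is root-$n$ linear for $S_{ja}$ on $\mathcal U$. When all working models are correct, its influence function is*
$$\iota_{ja}(t)=w(Z)S(t|x_a,Z)\left\{1-1(X=x_a)\int_0^t\frac{dM}{\pi_{x_a}}\right\}-S_{ja}(t).\tag{7}$$

*Proof.* Put $f=S/S^\circ$ and $k=gG/(g^\circ G^\circ)$. Taking conditional expectations gives
$$E(\varphi_{x,t}|Z)=S^\circ(t)\left\{1+f(t)k(t)-k(0)-\int_0^tf\,dk\right\}.$$
Therefore
$$E(\varphi_{x,t}|Z)-S(t)=S^\circ(t)\left[\{f(t)-1\}\{k(t)-1\}-\int_0^t(f-1)\,dk\right].$$
This bias is zero if $f=1$ or $k=1$. It has uniformly bounded first and second derivatives in $(\alpha,\Lambda)$, using the supremum norm for $\Lambda$. Its first derivative vanishes if $f=k=1$.

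Next, treat $\Lambda(t)$ as a separate scalar parameter. Then $\varphi_{x,t}$ is Lipschitz in $\alpha$, in this scalar, in $\Lambda(\widetilde T\wedge1)$ and in $\Lambda\in L_1[0,1]$. Its other dependence on $t$ is through Lipschitz terms and monotone indicators. Bounded monotone functions have $L_2$ bracketing entropy $O(1/\epsilon)$, uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.7.5). The same bound thus holds for the class of functions $w\varphi_{x,t}$.

By the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.34), centered sample averages over this class are uniformly $O_P(n^{-1/2})$. They change by $o_P(n^{-1/2})$ when the fits are replaced by their limits. Expanding the bias and applying (W) proves the first claim.

Formula (7) follows from the identity
$$\frac{1(\widetilde T>t)}{S(t)G(t)}=1-\int_0^t\frac{dM+dM_C}{SG},$$
where $M_C$ is the true censoring martingale. ∎

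**Lemma 2.** *The curves fitted in Step 1 are uniformly within $O_P(n^{-1/2})$ of the true curves. Moreover, $\tilde\beta$, $\tilde s$, $\tilde s'$ and $\widetilde H_j'$ are consistent, uniformly over $\mathcal U$ and over compact subsets of their domains.*

*Proof.* The true parameters are among the candidates. The first claim follows from Lemma 1 and the triangle inequality.

The candidate set is compact under convergence of $\beta$, locally uniform convergence of $\sigma$, and weak convergence of the $\mu_j$. Since $e^{s(t)}\le t^{1/B}$, the map from candidates to curves is continuous in the uniform norm. It suffices to show that this map is injective, because its inverse is then uniformly continuous.

We use the classical identification argument for frailty models. As $t\downarrow0$,
$$\frac{S_{j1}(0)-S_{j1}(t)}{S_{j0}(0)-S_{j0}(t)}\longrightarrow e^{b_j},$$
so the curves determine $\beta$. Choose $j$ with $b_j>0$, exchanging arms if needed. Starting from $t_0=t$, define $t_{i+1}$ by $S_{j1}(t_{i+1})=S_{j0}(t_i)$. Then $s(t_i)=s(t)-ib_j$, and
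$$e^{ib_j}\{S_{j0}(0)-S_{j0}(t_i)\}\longrightarrow e^{s(t)+\eta_{j0}}\int e^y\mu_j(dy).$$
With $s(1)=0$, this determines $s$. Uniqueness of Laplace transforms then determines each $\mu_j$. ∎

### S3 Proof of Theorem 4

Substituting $t$ for the integration variable in Step 3 gives
$$W=\sum_{j,a}\int\widehat S_{ja}(t)\,\tilde k_{ja}(t)\,dt .$$
Each component of $\tilde k_{ja}$ is a finite sum of terms
$$\pm\frac{1\{\tilde s(t)\in\widetilde J\}\,\tilde s'(t)}{|\widetilde H_j'\{\tilde s(t)+\tilde\eta_{ja}\}|},$$
where $\widetilde J$ is a bounded interval with endpoints continuous in $\tilde\beta$. By Lemma 2, $\tilde k_{ja}$ converges in $L_1$ to its true counterpart $k_{ja}$.

Let $W^*$ be obtained from $W$ by replacing the estimated curves with the true ones, keeping all tilde quantities. Lemma 1 gives
$$W=W^*+\mathbb P_n\xi+o_P(n^{-1/2}),\qquad \xi=\sum_{j,a}\int\iota_{ja}k_{ja}\,dt.\tag{8}$$

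To evaluate $W^*$, put $\chi=s\circ\tilde s^{-1}$ and $e_j=b_j+\nabla_{\tilde b_j}\chi$. With the true curves, the numerator in Step 2 is
$$H_j\{\chi(u-\tilde b_j^-)+\eta_{j0}\}-H_j\{\chi(u-\tilde b_j^+)+\eta_{j1}\}=|H_j'(\bar u)|\,e_j(u),$$
for some $\bar u$ between the two arguments. With the fitted curves, the same numerator is exactly zero. Lemma 2 therefore gives $e_j=O_P(n^{-1/2})$, uniformly on bounded sets of $u$. It also shows that $|H_j'(\bar u)|$ divided by the denominator in Step 2 tends to one. Hence $W^*=O_P(n^{-1/2})$ and
$$W^*_{jku}=A_{\tilde b_k}e_j(u)-A_{\tilde b_j}e_k(u)+o_P(n^{-1/2}).$$
By (5), the terms containing $\chi$ cancel exactly, leaving $\tilde b_kb_j-\tilde b_jb_k$. Thus
$$W^*=\Gamma(\tilde\beta)\beta+o_P(n^{-1/2}).\tag{9}$$
No rate for $\tilde s$ or for $\|\tilde\beta\|$ has been used.

If $\Gamma(\beta)c=0$, the numbers $c^\top d_j$ are proportional to the $b_j$ across our $p$ independent comparisons. So $\Gamma(\beta)$ has kernel $\operatorname{span}(\beta)$. By compactness, its nonzero singular values are bounded below on $\mathcal B$. The constraint in Step 4 is feasible because $\dot\theta(\tilde\beta)\perp\tilde\beta$.

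Write $\beta=(1+\gamma)\tilde\beta+\zeta$ with $\zeta\perp\tilde\beta$. Lemma 2 gives $\gamma=o_P(1)$, and (9) gives $\zeta=O_P(n^{-1/2})$. Along the segment $\beta_r=(1+r\gamma)\tilde\beta+r\zeta$, scale invariance yields
$$\theta(\beta)-\theta(\tilde\beta)=\int_0^1\frac{\dot\theta(\beta_r)^\top\zeta}{1+r\gamma}\,dr=\dot\theta(\tilde\beta)^\top\beta+o_P(n^{-1/2}).\tag{10}$$

For fixed $L$, expansion (8) holds in each batch with the same $W^*$. Thus $\widehat\Sigma$ differs by $o_P(1)$ from the scaled covariance of the batch means of $\xi$. Since $\xi$ is bounded, that matrix has mean $\Sigma=\operatorname{var}(\xi)$ and entries of variance $O(1/L)$. All bounds are uniform over $\mathcal U$, so $\widehat\Sigma=\Sigma+o_P(1)$ if $L$ grows sufficiently slowly.

The minimizer in Step 4 is continuous in $(\widehat\Sigma,\tilde\beta)$, because the criterion is strictly convex and the constraint has constant rank. Hence $\widehat\kappa=\kappa+o_P(1)$, where $\kappa$ is the minimizer at $(\Sigma,\beta)$. Combining (8)–(10) with $\widehat\kappa^\top\Gamma(\tilde\beta)=\dot\theta(\tilde\beta)^\top$ proves the theorem. ∎

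### S4 The span of the influence functions

Fix a law in $\mathcal M$, and define $\xi$ by (7) and (8). Let $\mathcal H$ be the Hilbert space of functions $h(y,x,z)$, $y\le0$, with
$$\|h\|^2=E[\Delta\,h\{s(T),X,Z\}^2].$$
This norm is equivalent to that of $L_2(e^y dy\times\text{counting measure}\times P_Z)$. The map $h\mapsto\int h\{s(t),X,Z\}\,dM(t)$, written $\int h\,dM$, is an isometry.

Let $\mathcal T$ be the closure of the functions $a(y)+\omega\{y+\beta^\top D(x,v),z\}$. Then $c^\top Ic$ is the squared distance from $c^\top D$ to $\mathcal T$.

**Lemma 3.** *Each $\xi_{jku}$ is a stochastic integral with integrand in $\mathcal T^\perp$, and $E(\xi\int D^\top dM)=\Gamma(\beta)$. If $\beta$ is nonlattice, these integrands, over all triples, span a dense subspace of $\mathcal T^\perp$.*

*Proof.* For a comparison $j$ and $u\le0$, put $t_1=s^{-1}(u-b_j^+)$ and $t_0=s^{-1}(u-b_j^-)$. On $V=v$, the probabilities $S(t_1|x_1,Z)$ and $S(t_0|x_0,Z)$ have a common value $S_u(Z)$. By (7),
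$$\iota_{j0}(t_0)-\iota_{j1}(t_1)=wS_u\left\{1(X=x_1)\int_0^{t_1}\frac{dM}{\pi_{x_1}}-1(X=x_0)\int_0^{t_0}\frac{dM}{\pi_{x_0}}\right\}.$$
Thus $\xi_{jku}$ is a stochastic integral with a bounded integrand.

For $h\in\mathcal H$, define $\bar h(y,x,z)=e^{-y}\int_{-\infty}^yh(y',x,z)e^{y'}dy'$. Put $f_u=-S_u\log S_u>0$, so that $|H_j'(u-b_j^++\eta_{j1})|=E(wf_u)$. The martingale covariance formula gives
$$E\left(\xi_{jku}\int h\,dM\right)=A_{b_k}\bar q_j(u)-A_{b_j}\bar q_k(u),\tag{11}$$
where
$$\bar q_j(u)=\frac{E\big[wf_u\{\bar h(u-b_j^+,x_1,Z)-\bar h(u-b_j^-,x_0,Z)\}\big]}{E(wf_u)}.$$
Each $\bar q_j$ is continuous, by the Cauchy–Schwarz inequality and dominated convergence.

For $h=c^\top D$ we have $\bar q_j=c^\top d_j$. For $h=a(y)$ we have $\bar q_j=\nabla_{b_j}\bar a$. For $h=\omega(y+\beta^\top D,z)$ we have $\bar q_j=0$. With (5), these prove the first two assertions.

Now let $\beta$ be nonlattice, and suppose that (11) vanishes for every triple. By continuity it vanishes for all $u\le0$. We must show that $h\in\mathcal T$.

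*Removing the dependence on $z$.* Let $j$ and $j'$ differ only in their weights. Then $A_{b_k}(\bar q_j-\bar q_{j'})=0$ for every $k$. The continuous function $\bar q_j-\bar q_{j'}$ therefore has two incommensurable periods and mean zero over a period. It must vanish.

Rational rectangles determine finite signed measures, and $f_u>0$. Hence, for almost every $z$ with $V(z)=v$,
$$\bar h(u-b_j^+,x_1,z)-\bar h(u-b_j^-,x_0,z)=\bar q_j(u).$$
This holds first for rational $u$ and then for all $u$ by continuity. Since $h=\bar h+\partial_y\bar h$, applying $1+d/du$ gives
$$h(u-b_j^+,x_1,z)-h(u-b_j^-,x_0,z)=q_j(u),\qquad A_{b_k}q_j=A_{b_j}q_k,\tag{12}$$
with $q_j\in L_2(e^udu)$. There are only finitely many distinct $q_j$.

*Approximating the $q_j$ by differences of one function.* Choose comparisons $1$ and $2$ with $b_1>0$ and $b_2/b_1$ irrational. Define
$$a(y)=\sum_{i\ge1:\ y+ib_1\le0}q_1(y+ib_1).$$
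Then $\nabla_{b_1}a=q_1$, and in $L_2(e^udu)$ we have $\|a\|\le\|q_1\|\sum_{i\ge1}e^{-ib_1/2}$. Subtracting $a$ from $h$ preserves the form of (12), by (5). We may thus assume $q_1=0$.

Now $A_{b_1}q_j=0$, so each $q_j$ is $b_1$-periodic with mean zero. Let $q_{jl}$ be its Fourier coefficient at $\phi_l(u)=\exp(2\pi\mathrm i\,lu/b_1)$, for $l\ne0$. Write $\nabla_{b_j}\phi_l=\gamma_{jl}\phi_l$. Then $A_{b_j}\phi_l=-b_1\gamma_{jl}\phi_l/(2\pi\mathrm i\,l)$, and (12) gives
$$\gamma_{2l}\,q_{jl}=\gamma_{jl}\,q_{2l}.$$
Irrationality ensures that $\gamma_{2l}\ne0$. The real trigonometric polynomial
$$a_N=\sum_{0<|l|\le N}\frac{q_{2l}}{\gamma_{2l}}\,\phi_l$$
therefore has $\nabla_{b_j}a_N$ equal to the $N$th Fourier sum of $q_j$, for every $j$. These sums converge to $q_j$ in $L_2$ over a period, and hence in $L_2(e^udu)$.

*Constructing $\omega$.* Put $h_N=h-a_N$. For each $v$, let $x^*$ maximize $\beta^\top D(x,v)$, and define
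$$\omega_N(u,z)=h_N\{u-\beta^\top D(x^*,v),x^*,z\}.$$
The choice of $x^*$ keeps the first argument nonpositive whenever $u=y+\beta^\top D(x,v)$ with $y\le0$. For the comparison $j$ with $x_1=x^*$ and $x_0=x$, equation (12) gives
$$\omega_N\{y+\beta^\top D(x,v),z\}-h_N(y,x,z)=q_j(y)-\nabla_{b_j}a_N(y).$$
The right side tends to zero in norm. Hence $h\in\mathcal T$. ∎

### S5 Proof of Theorem 3

The function $a(y)=y$ lies in $L_2(e^ydy)$, so $\beta^\top D\in\mathcal T$ and $I\beta=0$. Conversely, if $Ic=0$, Lemma 3 gives $\Gamma(\beta)c=0$. Hence $c$ is a multiple of $\beta$.

For the lower bound, fix $c$ and put $R(t)=e^{\beta^\top D}\Lambda_0(t)$ and $\nu_0(z)=e^{m(z)}$, all evaluated at $P_0$. Since $R$ is bounded, the infimum in (4) is unchanged if we restrict attention to

- smooth functions $a(t)$ that are constant near zero and satisfy $\int a\,d\Lambda_0=0$; and
- functions $\omega=\sum_{l=0}^{k-1}\omega_l(Z)R^l$, with $k$ finite and each $\omega_l$ bounded.

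Fix such a pair, with criterion value $J$. By an arbitrarily small change we may assume $J>0$.

*An auxiliary frailty model.* For small $\epsilon>0$, consider a model indexed by a real $\tau$ near zero. Its coefficient vector is $\beta+\tau c$ and its baseline hazard is $\lambda_0(1-\tau a)$. Each subject independently receives the multiplier $\nu_0(Z)+i\epsilon$ in place of $e^{m(Z)}$, where $i\in\{0,\dots,k\}$ has probability
$$\frac1{k+1}+\tau\sum_{l=1}^k c_l(Z)\,\epsilon^{-l}(-1)^{l-i}\binom li,\qquad c_l=\frac{(-1)^l\nu_0\,\omega_{l-1}}l .$$
For fixed $\epsilon$ and small $\tau$, these are valid probabilities. The observed data likelihood ratio is bounded away from zero and is smooth in $\tau$ with bounded derivatives. The model is therefore differentiable in quadratic mean.

The likelihood ratio for a multiplier $\nu$ against $\nu_0$ is
$$\mathcal L(\nu)=(\nu/\nu_0)^\Delta\exp\{-(\nu-\nu_0)R(\widetilde T\wedge1)\}.$$
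Direct differentiation gives
$$\mathcal L^{(l)}(\nu_0)=(-1)^{l-1}\frac l{\nu_0}\int R^{l-1}dM .$$
These are the higher-order scores used by Waterman and Lindsay (1996) and Bonhomme et al. (2024). The perturbation of the probabilities above forms finite differences of $\mathcal L$. As $\epsilon\downarrow0$, the score at $\tau=0$ therefore converges uniformly to $\int(c^\top D-a-\omega)\,dM$, and the density relative to $P_0$ converges uniformly to one. The Fisher information $J_\epsilon$ tends to $J$.

For fixed small $\epsilon$, apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). The limiting maximal risk over any neighborhood of $\tau=0$ is at least the risk of a centered normal error with variance
$$(c^\top\dot\theta)^2/J_\epsilon\ \ge\ 2c^\top\dot\theta-J_\epsilon .$$

*Transfer to $\mathcal M$.* Partition the covariate space into finitely many sets of probability at most $n^{-3}$. Attach an independent uniform variable to each set. Define $e^{m_\tau(z)}$ as the quantile of the multiplier distribution at $z$, evaluated at the uniform variable of the set containing $z$.

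Each realization defines a law of the form (1), and $\|m_\tau-m\|_\infty=O(\epsilon)$. The function $s$ changes by $\log(1-\tau\bar a)$, where $\bar a(t)=\int_0^ta\,d\Lambda_0/\Lambda_0(t)$. Here $\bar a$ is constant near zero, vanishes at one and has a Lipschitz derivative. Thus $\sigma$ changes by $O(\tau)$ in norm, and all these laws lie in $\mathcal N_\delta(P_0)$ for small $\epsilon$ and $\tau$.

Except with probability at most $1/n$, the subjects occupy different sets and their multipliers are independent. The mixture of the sample laws is therefore within $1/n$ in total variation of the auxiliary sample law. As $\ell$ is bounded, the risk bound transfers to $\mathcal N_\delta(P_0)$. Finally, let $\epsilon\downarrow0$, let $J\downarrow c^\top Ic$, and take the supremum over $c$. ∎

### S6 Proof of Theorem 1

Theorem 4 shows that statement 1 implies statement 2, which implies statement 3.

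Suppose that statement 1 fails. Choose a closed ball $\mathcal B\subset\mathcal O$ on which $\beta^\top\dot\theta(\beta)\neq0$. Take an interior law with correct propensity and censoring models, for example with $m=0$ and $s(t)=\log t$. A small closed neighborhood $\mathcal N$ of this law lies in $\mathcal U$ and is a complete metric space. By Scheffé's lemma, convergence in $\mathcal N$ implies convergence in total variation.

Suppose that $\widehat\theta_n$ is root-$n$ DR. Then the sets
$$\mathcal C_k=\big\{P\in\mathcal N:\ P\{\sqrt n|\widehat\theta_n-\theta(\beta)|>k\}\le1/4\ \text{ for all }n\big\},\qquad k=1,2,\dots,$$
cover $\mathcal N$. They are closed, by continuity in total variation and Fatou's lemma. By Baire's theorem, some $\mathcal C_k$ contains a neighborhood of an interior law.

For the loss $\ell(y)=\min\{1,(|y|-k)^+\}$, the risk on that neighborhood is at most $1/4$. But $\mathcal V=\infty$ there, so Theorem 3 shows that the maximal risk tends to one. This is a contradiction. The argument kept $g$ and $G$ fixed, so it applies when they are known. ∎

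### S7 Proof of Theorem 5

Let $\mathcal V_K(P)$ be the minimum of the population criterion in Step 4. It is bounded on $\mathcal U$, is nonincreasing in $K$, and is at least the asymptotic variance of $\widehat\theta_K$.

It is also continuous on the neighborhoods of Section 3.2. To see this, fix $n$ so that $\widehat\Sigma$ is within $\epsilon$ of $\Sigma(P)$ with probability above $3/4$ under every $P\in\mathcal U$. If two sample laws are within $1/4$ in total variation, the two corresponding events intersect. Their values of $\Sigma$ then differ by at most $2\epsilon$.

We claim that $\inf_K\mathcal V_K(P_0)\le\mathcal V(P_0)$. By Theorem 3, there is a $c$ with $Ic=\dot\theta$. Let $h^*$ be the projection of $c^\top D$ onto $\mathcal T^\perp$. Then
$$\|h^*\|^2=\mathcal V,\qquad E\left(\int h^*dM\int D\,dM\right)=\dot\theta .$$
By Lemmas 1 and 3, some finite combination $\kappa^\top\xi$ is within $\epsilon$ of $\int h^*dM$ in $L_2$. It follows that $\Gamma^\top\kappa-\dot\theta=O(\epsilon)$. This discrepancy is orthogonal to $\beta$, so an $O(\epsilon)$ change in the first $K_0$ coordinates of $\kappa$ removes it. Keep the resulting vector fixed and let $K\to\infty$, so that the penalty vanishes. Letting $\epsilon\downarrow0$ proves the claim.

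For each $K$, Theorem 4 and the Lindeberg theorem show that the law of $\sqrt n\{\widehat\theta_K-\theta(\beta)\}$ approaches a centered normal law with variance at most $\mathcal V_K(P)$. The convergence is in the bounded Lipschitz metric, uniformly over $\mathcal U$. A diagonal choice of $K_n$ and $L_n$, not depending on $P_0$, preserves this approximation.

For every fixed $K$, we eventually have $\mathcal V_{K_n}\le\mathcal V_K$. Taking $K=K_0$ gives uniform root-$n$ consistency. Letting $n\to\infty$, then $\delta\downarrow0$, then $K\to\infty$ gives the upper bound on the risk. Theorem 3 gives equality. ∎

### S8 Proof of Proposition 1

At $\beta=0$, $X$ is independent of $(T,Z,\Delta)$. Dominated convergence therefore gives $I_0\to I_*=P(\Delta=1)\operatorname{var}(D)$, evaluated at $\beta=0$. This matrix is positive definite. Since $I\le I_0$ and $I\beta_*=0$,
$$\limsup_{\epsilon\downarrow0}c^\top Ic\le Q(c):=\min_{q\in\mathbb R}(c-q\beta_*)^\top I_*(c-q\beta_*).$$

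For the reverse inequality, choose $h_\epsilon=c^\top D-a_\epsilon-\omega_\epsilon$ attaining (4) to within $\epsilon$, in the coordinates of Section S4. These functions are bounded in $L_2(e^ydy\times\text{counting measure}\times P_Z)$. Along a sequence attaining the lower limit, take a weak limit point $h$. The densities defining the norms converge uniformly, so $\liminf c^\top Ic\ge\|h\|^2$, with the norm evaluated at $\beta=0$.

For every comparison,
$$h_\epsilon(u-b_j^+,x_1,z)-h_\epsilon(u-b_j^-,x_0,z)=c^\top d_j-\nabla_{b_j}a_\epsilon(u).$$
Thus $\nabla_{b_j}a_\epsilon$ converges weakly to a function $q_j(u)$. Apply (5) to $a_\epsilon$, divide by $\epsilon$, and integrate against smooth test functions of compact support. In the limit,
$$(\beta_*^\top d_k)\,q_j=(\beta_*^\top d_j)\,q_k .$$
Hence $q_j=q\,\beta_*^\top d_j$ for a single function $q$. It follows that $h(u,x,z)$ equals $\{c-q(u)\beta_*\}^\top D(x,v)$ plus a function of $(u,z)$. Independence of $X$ now gives $\|h\|^2\ge Q(c)$.

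So $I$ converges to the matrix of $Q$, and all these matrices have kernel $\operatorname{span}(\beta_*)$. Their inverses on $\beta_*^\perp$ therefore converge. Finally, $\sup_c\{2c^\top f-Q(c)\}=f^\top I_*^{-1}f$ for every $f\perp\beta_*$. Applying this to $f=\dot\theta/\|\dot\theta\|$ proves the result. ∎
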